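# MINIMAX RATES FOR INTEGRAL CURVES IN HIGH ORDER TENSOR MODELS WITH SHEET STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the high order tensor model of diffusion imaging, a fiber is an integral curve of one of several direction fields carried by a noisy tensor field. For twice differentiable fields in $\mathbb R^3$, the minimax rate for estimating a fiber from $n$ uniformly placed measurements is $n^{-1/3}$, just as if no other fiber were present. We ask whether crossing fibers help when they weave into sheets, as has been proposed for white matter.

We assume positive weights, directions uniformly in general position, Gaussian noise and a known list of sheet-forming pairs. The answer then depends only on the number of sheets containing the fiber. The minimax rate at a point, and in $L_p$ for $p<\infty$, is $n^{-1/3}$ with at most one sheet, $n^{-2/5}$ with two, and $n^{-3/7}$ with three or more. In the supremum norm only the last rate changes, to $(\log n/n)^{3/7}$.

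We prove matching upper and lower bounds for every Hölder smoothness $\beta\ge2$, and for approximate sheets whose Frobenius defect has a known bound $\eta\le1$. Approximate sheets improve the rate exactly when there are at least two of them and $\eta=o(n^{-(\beta-1)/(2\beta+2)})$.

## 1 Introduction

Diffusion MRI measures the motion of water in the brain, and tractography turns these measurements into curves that model bundles of axons. High angular resolution diffusion imaging (HARDI) can record several fiber directions at one location. Existing minimax theory treats the additional directions as a nuisance: they are separated from the direction being followed and then discarded. This paper asks whether they can instead be used to trace a fiber more accurately.

### 1.1 Review of sheet structure

Wedeen et al. (2012) proposed that crossing pathways in white matter are woven into two-dimensional sheets. By the Frobenius theorem, two pointwise independent vector fields $v,w$ in $\mathbb R^3$ are tangent to a common family of surfaces exactly when the *defect*
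$$F(v,w)=\det(v,w,[v,w]),\qquad [v,w]=\partial_vw-\partial_wv,$$
vanishes. The proposal is disputed; see Catani et al. (2012). Tax et al. (2016, 2017) quantified it through the normal component of the Lie bracket, which is $F(v,w)/|v\times w|$.

We take no side in the anatomical debate. We determine how much accuracy the hypothesis buys, and how precisely it must hold to buy any.

### 1.2 Review of integral curve estimation

Koltchinskii, Sakhanenko and Cai (2007) estimated an integral curve of a noisy, twice differentiable vector field in $\mathbb R^d$ at the rate $n^{-2/(d+3)}$. Sakhanenko (2010, 2011) proved this rate optimal. Carmichael and Sakhanenko (2015) attained it in the HARDI model. Banerjee (2020) proved local and global lower bounds of the same order for that model; see also Banerjee, Sakhanenko and Zhu (2023). Those bounds are the starting point of this paper. They concern classes with no differential relation between the direction fields.

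Faster rates are available if one may choose where to measure (Sakhanenko 2015; Chang, Hu and Mostajeran 2026). Oh and Sakhanenko (2026) derived the joint limit of several curves estimated from common data, again without relations between the fields. To our knowledge, no minimax rate under a sheet condition has been obtained before. We keep the passive uniform design and find the following rates for exact sheets.

| Sheets containing the fiber | 0 or 1 | 2 | 3 or more |
|---|---|---|---|
| Smoothness $\beta\ge 2$ | $n^{-\beta/(2\beta+2)}$ | $n^{-\beta/(2\beta+1)}$ | $n^{-(\beta+1)/(2\beta+3)}$ |
| Smoothness $\beta=2$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-3/7}$ |

The mechanism is as follows. The error of a traced curve is, to first order, a line integral of the error in the direction field. Each sheet expresses one transverse derivative of that error through a derivative along the fiber, which integration by parts removes. With two sheets, both components of the line integral can be replaced by surface integrals. With three, the transverse derivatives combine into the Cauchy–Riemann operator, and Cauchy's formula produces a volume integral.

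Several ingredients are classical. We use a one-step correction with sample splitting, as in Bickel (1982). The first two exponents in the table are those for integrating a regression function over a curve and over a surface; see Chen and Gao (2025). That three line fields on a surface determine a conformal structure is familiar from web geometry (Blaschke and Bol 1938).

### 1.3 Model

Let $G\subset\mathbb R^3$ be a bounded open convex set of volume one. Let $M\ge4$ be even and $1\le R\le M-1$. The unknown tensor field is
$$D(y)=\mathcal D(\theta(y))=\sum_{r=1}^R\lambda_r(y)\,v_r(y)^{\otimes M},\qquad \theta=(\lambda_r,v_r)_{r\le R},\quad |v_r|=1 .$$
We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$Y_i=B\underline D(X_i)+\Sigma^{1/2}(X_i)\xi_i$$
and $\underline D$ lists the distinct entries of $D$. Given a seed $a\in G$ and $T>0$, the target is the fiber
$$\dot x(t)=v_1(x(t)),\qquad x(0)=a,\qquad 0\le t\le T.$$

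### 1.4 Notations

The Euclidean norm is $|\cdot|$, and $\mathbb B(y,b)$ is the ball of center $y$ and radius $b$. The $L_p$ norm on $[0,T]$ is $\|\cdot\|_{p,T}$. The total variation measure of a vector measure $\nu$ is $|\nu|$. The space $C^\beta$ is the Hölder space; for integer $\beta$ it consists of functions with bounded continuous derivatives up to order $\beta$.

The constants $C$, and those in $O(\cdot)$ and $\asymp$, do not depend on $n$, $\eta$, $\theta$ or $\Sigma$. We put
$$h_0=n^{-1/(2\beta+3)},\qquad h_1=(\log n/n)^{1/(2\beta+3)},\qquad \eta_n=n^{-(\beta-1)/(2\beta+2)}.$$

## 2 Assumptions and main results

### 2.1 Assumptions

Fix $c_0\in(0,1)$, $\beta\ge2$ and $L>0$. Let $\Theta$ be the compact set of configurations with $c_0\le\lambda_r\le1/c_0$ and
$$|v_r\times v_{r'}|\ge c_0,\qquad |\det(v_r,v_{r'},v_{r''})|\ge c_0$$
for distinct indices. Fix a reference configuration $\theta^*=(\lambda_r^*,e_r)_{r\le R}$ satisfying all these inequalities strictly. Suppose that $|\theta^*|<L$ and that the segment $a+[0,T]e_1$ lies at distance more than $c_0$ from $\partial G$.

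Let $H$ be any graph on $\{1,\dots,R\}$. Its edges are the pairs that form sheets. Let $k$ be the degree of vertex $1$, and number its neighbors $2,\dots,k+1$.

**(A1)** The $X_i$ are uniform on $G$, the $\xi_i$ are standard normal vectors, and all are independent. The matrix $B$ is known and has full column rank. The eigenvalues of $\Sigma(y)$ lie in $[c_0,1/c_0]$.

**(A2)** The field $\theta$ maps $G$ into $\Theta$, and $\|\theta\|_{C^\beta}\le L$.

**(A3)** $|v_r(a)-e_r|\le c_0/4$ for all $r$. This fixes the labels and orientations.

**(A4)** The fiber stays at distance at least $c_0$ from $\partial G$.

**(A5)** $|F(v_r,v_{r'})|\le\eta$ on $G$ for every edge $\{r,r'\}$ of $H$.

Let $\mathcal F=\mathcal F(H,\eta)$ be the class of fields satisfying (A2)–(A5). The tolerance $\eta\in[0,1]$ may depend on $n$, and $\eta=0$ means exact sheets. Estimators may use the parameters defining $\mathcal F$. Define
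$$
\rho_n=\begin{cases}
n^{-\beta/(2\beta+2)}, & \text{Case I: } k\le1 \text{ or } \eta\ge\eta_n,\\[2pt]
n^{-\beta/(2\beta+1)}+(\eta/n)^{\beta/(3\beta+1)}, & \text{Case II: } k=2,\ \eta<\eta_n,\\[2pt]
h_0^{\beta+1}+(\eta^2/n)^{1/4}, & \text{Case III: } k\ge3,\ \eta<\eta_n .
\end{cases}
$$
Let $\rho_n^*$ be the same quantity with $h_1$ in place of $h_0$.

**Theorem 1 (local rate).** *Assume (A1), and fix $t_0\in(0,T]$ and $1\le q<\infty$. For all large $n$, uniformly in $\eta\in[0,1]$,*
$$\inf_{\hat X}\ \sup_{\theta\in\mathcal F}\ \big(\mathbb E|\hat X(t_0)-x(t_0)|^q\big)^{1/q}\asymp\rho_n .$$

**Theorem 2 (global rate).** *Assume (A1), and fix $1\le p\le\infty$ and $1\le q<\infty$. For all large $n$, uniformly in $\eta\in[0,1]$,*
$$\inf_{\hat X}\ \sup_{\theta\in\mathcal F}\ \big(\mathbb E\|\hat X-x\|_{p,T}^q\big)^{1/q}\asymp\begin{cases}\rho_n,&p<\infty,\\ \rho_n^*,&p=\infty.\end{cases}$$

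Thus the graph enters only through $\min(k,3)$. Sheets that do not contain the fiber give no gain in rate, and neither does a fourth sheet that does. At $\eta=\eta_n$ the three expressions for $\rho_n$ have the same order, so $\eta_n$ is the exact threshold for an improvement.

For $\beta=2$ the threshold is $n^{-1/6}$. The full rate $n^{-2/5}$ requires $\eta=O(n^{-2/5})$, and the full rate $n^{-3/7}$ requires $\eta=O(n^{-5/14})$.

### 2.2 Estimation

Divide $[0,T]$ into dyadic intervals of length $\ell_j=2^{-j}T$, $j\ge0$. For each $t$, choose nested intervals $I_j(t)\ni t$ of level $j$. Put $\epsilon_j(t)=1$ if $I_{j+1}(t)$ is the right half of $I_j(t)$, and $\epsilon_j(t)=-1$ otherwise. Let $\Lambda_I$ be the tent function of height $1/2$ supported on $I$.

**Algorithm 1: Estimation of a fiber in a sheet structure**

1. From the first $n'=\lfloor n/2\rfloor$ observations, compute the pilot $\hat\theta$ of Section 4.2.
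2. Solve $\dot{\hat x}=\hat v_1(\hat x)$, $\hat x(0)=a$, and $\dot U=\nabla\hat v_1(\hat x)U$, $U(0)=\mathrm{Id}$.
3. For every dyadic interval $I$ of level $j<J$, estimate
$$\gamma_I=\int_0^T\Lambda_I(s)\,U(s)^{-1}(v_1-\hat v_1)(\hat x(s))\,ds \tag{2.1}$$
from the next $n'$ observations, using (4.13). Call the result $\hat\gamma_I$.
4. Return the projection onto $\overline G$ of
$$\hat x(t)+U(t)\sum_{j<J}\big(\epsilon_j(t)\hat\gamma_{I_j(t)}+\hat\gamma_{I_j(0)}\big).$$

If a step is undefined, return the constant curve $a$. The tuning parameters, including $J$, are given in Section 4.3.

### 2.3 Parametric subclasses of tensors

The lower bounds use two kinds of perturbations of the constant field $\theta^*$. The weights are left unchanged in both. If $R<3$, complete $e_1,\dots,e_R$ to a basis $e_1,e_2,e_3$ of unit vectors. Write points as $a+y_1e_1+y_2e_2+y_3e_3$, and let $c>0$ be a small constant.

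*Shears.* Let $\phi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Keep $v_r=e_r$ for $r\ge2$, and put
$$v_1=\tilde v/|\tilde v|,\qquad \tilde v=e_1+c\delta\varphi\,e_2,\qquad \varphi=\phi(y_2/s)\,\phi(y_3/s'). \tag{2.2}$$
The parameters are as follows.

- In Case I, $s=s'=n^{-1/(2\beta+2)}$ and $\delta=s^\beta$.
- In Case II, $\delta=\max\{n^{-\beta/(2\beta+1)},(\eta/n)^{\beta/(3\beta+1)}\}$, $s=\delta^{1/\beta}$ and $s'=\delta/\eta\in(0,\infty]$.
- In Case III with $\eta\ge n^{-1/2}$, $s=s'=(n\eta^2)^{-1/4}$ and $\delta=\eta s=(\eta^2/n)^{1/4}$.

*Deformations.* Let $\psi$ be smooth, supported in the unit ball and equal to one near the origin. For $h\in\{h_0,h_1\}$ and $0\le i\le m=\lfloor T/(8h)\rfloor$, put $a_i=a+4ihe_1$ and
$$\Phi_i(y)=y+ch^{\beta+1}\psi\big((y-a_i)/h\big)e_2 .$$
Define $\theta^{(i)}$ by pushing forward all the directions:
$$v_r=(\Phi_i)_*e_r\big/\big|(\Phi_i)_*e_r\big|,\qquad r\le R. \tag{2.3}$$
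Denote its fiber by $x^{(i)}$.

## 3 Remarks and Discussion

*Summands and pseudo-eigenvectors.* Our fibers follow the rank one summands of $D$, which are also the objects perturbed in the constructions of Banerjee (2020). Carmichael and Sakhanenko (2015) define directions by successive best rank one approximations. The two definitions agree for orthogonal summands with distinct weights, but they can differ otherwise; compare Stegeman and Comon (2010). Our range $R\le M-1$ contains the range $R\le(M+2)/2$ used in that literature. Two sheets can occur for $M=4$, and three for $M=6$.

*Orthogonal grids.* Let $R=3$, let $H$ be a triangle, let $\eta=0$ and let $e_1,e_2,e_3$ be orthonormal. The rate $n^{-\beta/(2\beta+1)}$ remains sharp over the subclass of orthonormal frames. To see this, replace (2.2) by the rotation of both $e_1$ and $e_2$ about $e_3$ through the angle $c\delta\phi(y_2/s)$. The rotated fields span a constant plane and commute with $e_3$, so all defects vanish. The rest of the lower bound is unchanged.

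*Connectivity.* The distance from the fiber to a fixed region is a 1-Lipschitz function of the curve in the supremum norm. It can therefore be estimated with error $O(\rho_n^*)$.

*Scope.* Case I with $\beta=2$ is the familiar rate, and we include it to complete the classification. The results are asymptotic. The pilot in Case II involves a minimization over $\mathcal F$, and we make no claim about its computational cost.

## 4 Proofs

Throughout, $n$ is large enough, with a threshold independent of $\eta$.

### 4.1 Constructed parametric subclasses

**Lemma 1.** *For small enough $c$, the fields (2.2) and (2.3) belong to $\mathcal F$. Moreover, with $C$ independent of $c$:*

*(i) The shear satisfies $n\|\theta-\theta^*\|_2^2\le Cc^2$ and $|x(t)-a-te_1|\ge c\delta t/C$.*

*(ii) The deformations satisfy $\|\theta^{(i)}-\theta^*\|_2^2\le Cc^2h^{2\beta+3}$ and*
$$|x^{(0)}(t)-a-te_1|\ge ch^{\beta+1}/C\quad(Ch\le t\le T),$$
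$$\|x^{(i)}-x^{(i')}\|_{\infty,T}\ge ch^{\beta+1}/C\quad(1\le i<i'\le m).$$

*Proof.* We use the identity $F(fv,gw)=f^2g^2F(v,w)$ for scalar functions $f,g$.

(i) In each case
$$s\le\min(s',1),\qquad \delta\le s^\beta,\qquad n\delta^2s\min(s',1)\le1 .$$
Two of these inequalities use $\eta<\eta_n$. In Case II it gives $\eta\le(\eta/n)^{(\beta-1)/(3\beta+1)}\le\delta^{1-1/\beta}$, which is $s\le s'$. In Case III it gives $s^{\beta-1}\ge\eta_n>\eta$, which is $\delta\le s^\beta$. The others follow by substitution.

Hence $\|\theta-\theta^*\|_{C^\beta}\le Cc$, which gives (A2) and (A3), and the $L_2$ bound holds. Only defects involving $v_1$ can be nonzero, and
$$F(v_1,e_r)=-c\delta\,|\tilde v|^{-2}\,(\partial_{e_r}\varphi)\det(e_1,e_r,e_2).$$
This is zero for $r=2$, at most $Cc\delta/s'$ in absolute value for $r=3$, and at most $Cc\delta/s$ for every $r$. If $k\le1$, only $r=2$ matters. In Case II we have $\delta/s'=\eta$, and in the remaining cases $\delta/s\le\eta$. So (A5) holds.

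Since $\delta\le s$ and $c$ is small, the fiber stays in the region where $\varphi=1$. It is therefore a straight segment in the direction $e_1+c\delta e_2$. This proves (A4) and the separation bound.

(ii) The fields $(\Phi_i)_*e_r$ commute, so all defects vanish. In the variable $z=(y-a_i)/h$, the map $\Phi_i$ is $z\mapsto z+ch^\beta\psi(z)e_2$. Its inverse has uniformly bounded derivatives of each order. Thus $v_r-e_r=ch^\beta g_r(z)$, where $g_r$ is supported in the unit ball and has uniformly bounded derivatives of each order. This proves (A2), (A3) and the $L_2$ bound.

Fibers are images under $\Phi_i$ of lines parallel to $e_1$, which gives (A4). Since $\Phi_0(a-ch^{\beta+1}e_2)=a$, the fiber $x^{(0)}$ runs along $a-ch^{\beta+1}e_2+\mathbb Re_1$ after it leaves $\mathbb B(a,h)$. For $i\ge1$, the fiber $x^{(i)}$ passes through $a_i+ch^{\beta+1}e_2$ before time $T$, while $x^{(i')}$ is contained in $(a+\mathbb Re_1)\cup\mathbb B(a_{i'},h)$. Both separation bounds follow. ∎

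### 4.2 Main Lemmas

Let $G_0$ be the convex set of points of $G$ at distance at least $c_0/2$ from $\partial G$. Norms of fields are now taken over $G_0$. Let $\Theta'\supset\Theta$ be the open set of configurations satisfying the inequalities of Section 2.1 strictly, with $c_0/2$ in place of $c_0$.

**Lemma 2 (inversion).** *There are $\epsilon_0>0$ and a rule $\mathcal L$, not depending on $\theta$, with the following properties. If $\theta\in\mathcal F$ and $\tilde D$ is a $C^1$ symmetric tensor field with $\|\tilde D-D\|_\infty\le\epsilon_0$, then $\hat\theta=\mathcal L(\tilde D)$ is a $C^1$ field with values in $\Theta'$. Pointwise,*
$$|\hat\theta-\theta|\le C|\tilde D-D|,\qquad |\nabla(\hat\theta-\theta)|\le C\big(|\tilde D-D|+|\nabla(\tilde D-D)|\big). \tag{4.1}$$
*Also $\mathcal L(\mathcal D(\theta'))=\theta'$ for $\theta'\in\mathcal F$. Finally, there is a bounded continuous matrix function $\mathcal A$ such that*
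$$(v_r-\hat v_r)_{r\le R}=\mathcal A(\hat\theta)\big(D-\mathcal D(\hat\theta)\big)+O(|\theta-\hat\theta|^2). \tag{4.2}$$

*Proof.* We use Kruskal's theorem in the form of Sidiropoulos and Bro (2000). A decomposition of an $M$-way array into $R$ rank one terms is unique up to order if the Kruskal ranks of its $M$ factor matrices sum to at least $2R+M-1$. On the closure of $\Theta'$ each Kruskal rank is $\min(R,3)$, so the condition holds for $2\le R\le M-1$. The case $R=1$ is trivial. Hence $\mathcal D$ is injective there up to permutations and sign changes.

Next, $\mathcal D$ is an immersion. A tangent vector $(\dot\lambda_r,\dot v_r)$ in the kernel of its differential satisfies
$$\sum_r\big\{\dot\lambda_rP(v_r)+\lambda_r\langle\nabla P(v_r),\dot v_r\rangle\big\}=0$$
for every form $P$ of degree $M$. Fix $r$. By general position, the other directions can be covered by $\lceil(R-1)/2\rceil$ planes through the origin that miss $v_r$. Let $Q$ be the product of the corresponding linear forms, so that $2\deg Q\le M-1$. Take
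$$P=Q^2\,\langle\cdot,v_r\rangle^{M-1-2\deg Q}\,\langle\cdot,w\rangle .$$
The choice $w=\dot v_r$ gives $\dot v_r=0$, and then $w=v_r$ gives $\dot\lambda_r=0$.

It follows that $\mathcal D(\Theta')$ is an embedded manifold, finitely covered by $\Theta'$. The nearest point projection $\Pi$ onto it is smooth near the compact set $\mathcal D(\Theta)$. Since $G_0$ is convex, $\Pi\tilde D$ has continuous lifts to $\Theta'$. Let $\mathcal L(\tilde D)$ be the lift minimizing $\max_r|\hat v_r(a)-e_r|$.

Distinct lifts differ by a permutation or a change of sign. By (A3), for small $\epsilon_0$ the selected lift is the one close to $\theta$. Locally, $\hat\theta$ and $\theta$ are thus the images of $\tilde D$ and $D$ under one smooth map with bounded derivatives. The chain rule gives (4.1), and Taylor's formula at $\mathcal D(\hat\theta)$ gives (4.2). ∎

We now define the pilot. Regard $Z_i=(B^TB)^{-1}B^TY_i$ as a tensor, so that $\mathbb E(Z_i\mid X_i)=D(X_i)$. Let $K$ be a smooth even kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Write $K_b=b^{-3}K(\cdot/b)$ and
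$$\tilde D=\frac1{n'}\sum_{i\le n'}K_h(\cdot-X_i)Z_i .$$
Take $h=h_0$ in Case III when the loss is pointwise or $L_p$ with $p<\infty$. Take $h=h_1$ otherwise.

In Cases I and III put $\hat\theta=\mathcal L(\tilde D)$. In Case II, fix a countable $C^1$-dense subset of $\mathcal F$. Let $\hat\theta$ be its first element that minimizes
$$\max_{i=0,1}h^i\big\|\nabla^i(\tilde D-\mathcal D(\hat\theta))\big\|_\infty$$
to within $h^\beta$. Write $u_r=v_r-\hat v_r$, $u=(u_r)_{r\le R}$, and
$$\Omega=h^{2\beta-1}+\|u\|_6\|\nabla u\|_6+\int_0^T|u(\hat x)|\,dt\int_0^T|\nabla u(\hat x)|\,dt .$$
For the event $E$ of the next lemma, put $\|W\|_{(q)}=(\mathbb E|W|^q1_E)^{1/q}$.

**Lemma 3 (pilot).** *Fix $q\ge1$. There is an event $E$, determined by the first $n'$ observations, with $\mathbb P(E^c)\le n^{-q}$ and the following properties. On $E$, the curve $\hat x$ stays at distance at least $3c_0/4$ from $\partial G$, and*
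$$\|\nabla^i(\hat\theta-\theta)\|_\infty\le C\kappa h^{\beta-i},\qquad i=0,1, \tag{4.3}$$
*where $\kappa=1$ if $h=h_1$ and $\kappa=\sqrt{\log n}$ if $h=h_0$. On $E$, uniformly in $t$,*
$$x(t)=\hat x(t)+U(t)\int_0^tU(s)^{-1}u_1(\hat x(s))\,ds+O(\Omega). \tag{4.4}$$
*Moreover,*
$$\sup_t\|u(\hat x(t))\|_{(q)}\le Ch^\beta,\qquad \|\Omega\|_{(q)}\le Ch^{2\beta-1}. \tag{4.5}$$

*Proof.* Put $\Delta=\tilde D-D$. For $i\le2$, the bias of $\nabla^i\tilde D$ is $O(h^{\beta-i})$. By Bernstein's inequality, each fixed moment norm of its centered part at a point is $O(h^{-i}(nh^3)^{-1/2})$. Thus
$$\sup_{y\in G_0}\big(\mathbb E|\nabla^i\Delta(y)|^{q'}\big)^{1/q'}\le C_{q'}h^{\beta-i}\qquad\text{for every } q'\ge1. \tag{4.6}$$
Apply the same inequality on a grid of polynomially small mesh, and interpolate using the Lipschitz bound $Ch^{-6}\max_i|Z_i|$. This gives an event $E$ of the required probability on which $\|\nabla^i\Delta\|_\infty\le C\kappa h^{\beta-i}$ for $i\le2$.

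Lemma 2 now gives (4.3). In Case II it is applied to $\mathcal D(\hat\theta)$, which satisfies the same bounds as $\tilde D$ for $i\le1$ by its selection. In particular, on $E$,
$$\|\hat\theta\|_{C^1}\le C,\qquad \|\hat\theta-\theta\|_\infty^2\le C\Omega .$$

Let $d=x-\hat x$. Gronwall's inequality gives $\|d\|_\infty\le C\int_0^T|u_1(\hat x)|\le C\kappa h^\beta$, first up to the exit time from $G_0$ and hence on $[0,T]$. Since $v_1\in C^2$,
$$\dot d=v_1(x)-v_1(\hat x)+u_1(\hat x)=\nabla\hat v_1(\hat x)\,d+u_1(\hat x)+O\big(|d|^2+|\nabla u_1(\hat x)||d|\big).$$
Variation of constants proves (4.4).

For $h=h_1$, (4.5) follows from (4.3). For $h=h_0$ and $i\le1$, on $E$,
$$|\nabla^i\Delta(\hat x(t))|\le|\nabla^i\Delta(x(t))|+C\kappa^2h^{2\beta-i-1}\le|\nabla^i\Delta(x(t))|+Ch^{\beta-i}.$$
The point $x(t)$ is not random, so (4.6) applies to it. By Jensen's inequality, (4.6) also bounds the moments of $\|\nabla^i\Delta\|_6$. Now (4.1) and the Cauchy–Schwarz inequality give (4.5). ∎

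To measure how thinly a measure is spread, define
$$V_b(\nu)=b^{-6}\int|\nu|(\mathbb B(y,2b))^2\,dy .$$
The square root of $V_b$ is subadditive. Fubini's theorem and Young's inequality give, respectively,
$$V_b(\nu)\le Cb^{-3}\,|\nu|(\mathbb R^3)\sup_y|\nu|(\mathbb B(y,2b)),\qquad V_b(f\,dy)\le C\|f\|_2^2. \tag{4.7}$$

The next lemma is the step that uses the sheets.

**Lemma 4 (spreading a line integral).** *There is $c_1>0$ such that the following holds on $E$. Let $I\subset[0,T]$ be an interval of length $\ell$. Let $g:\mathbb R\to\mathbb R^3$ be Lipschitz, zero outside $I$, and satisfy $|g|+\ell|g'|\le C$. Let $0<\sigma\le c_1\ell$.*

*Then one can construct, from $g$, $\sigma$ and the pilot alone, a number $\zeta$ and an $\mathbb R^{3R}$-valued measure $\nu$ on $G_0$ such that $|\nu|(G_0)\le C\ell$ and*
$$\int\langle g(t),u_1(\hat x(t))\rangle\,dt=\zeta+\int\langle u,d\nu\rangle+O\big(\ell(\eta\sigma+\Omega)\big). \tag{4.8}$$
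*In Case I there is no remainder. For every $b>0$,*
$$V_b(\nu)\le C\begin{cases}\ell/b^2,&\text{Case I},\\ \ell/(\sigma b),&\text{Case II},\\ \ell/\sigma^2+\ell^{-1}\log(2+\sigma/b),&\text{Case III}.\end{cases}$$

*Proof. Case I.* Take $\zeta=0$, and let $\nu$ be the image of $g\,dt$ under $\hat x$, acting on $u_1$. The curve $\hat x$ has unit speed and bounded curvature, so it consists of boundedly many uniformly bi-Lipschitz arcs. Hence $|\nu|(\mathbb B(y,2b))\le Cb$, and (4.7) applies.

*The linearized sheet condition.* For a neighbor $r$ of $1$, put $\omega_r=\hat v_1\times\hat v_r$. The defect is a polynomial in the two fields and their first derivatives, and it is linear in the derivatives. Expanding $F(v_1,v_r)$ about the pilot and using (A5), we get
$$\langle\omega_r,\partial_{\hat v_r}u_1\rangle=\langle\omega_r,\partial_{\hat v_1}u_r\rangle+\langle \alpha_r,u\rangle+F(\hat v_1,\hat v_r)+O\big(\eta+|u|^2+|u||\nabla u|\big). \tag{4.9}$$
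Here $\alpha_r$ is bounded, continuous and determined by the pilot.

Since $v_1$ and $\hat v_1$ are unit vectors, $\langle\hat v_1,u_1\rangle=-|u_1|^2/2$. The component of $g$ along $\hat v_1$ therefore contributes $O(\ell\Omega)$ to (4.8). In the remaining cases we may assume $g(t)\perp\hat v_1(\hat x(t))$.

*Case II.* We have $|\omega_2\times\omega_3|=|\det(\hat v_1,\hat v_2,\hat v_3)|\ge c_0$. Thus $g=g_2\omega_2+g_3\omega_3$ along $\hat x$, with $|g_r|+\ell|g_r'|\le C$. We treat $r=2$ and $r=3$ separately and add the results.

Let $S(t,s)$ be the point reached from $\hat x(t)$ by following $\hat v_r$ for time $s\in[0,\sigma]$. Since $\hat\theta\in\mathcal F$, the map $S$ is bounded in $C^2$. Write
$$\partial_sS=\hat v_r,\qquad \partial_tS=b_1\hat v_1+b_2\hat v_r+b_3\omega_r,$$
with the fields evaluated at $S$. The coefficients are bounded in $C^1$ and equal $(1,0,0)$ at $s=0$. For small $c_1$, we have $b_1\ge1/2$ and $S$ takes values in $G_0$.

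Taking the inner product of the identity $\partial_s\partial_tS=\nabla\hat v_r(S)\,\partial_tS$ with $\omega_r$ gives
$$|\omega_r|^2\,\partial_sb_3=b_1F(\hat v_1,\hat v_r)+b_3\langle\omega_r,[\omega_r,\hat v_r]\rangle .$$
The pilot satisfies (A5), so Gronwall's inequality gives $|b_3|\le C\eta$.

Put $f_1=\langle\omega_r,u_1\rangle\circ S$ and $f_r=\langle\omega_r,u_r\rangle\circ S$. In (4.9), substitute $\hat v_1=b_1^{-1}(\partial_tS-b_2\partial_sS-b_3\omega_r)$. Using (4.3) with $\kappa=1$, we obtain
$$\partial_sf_1=b_1^{-1}(\partial_tf_r-b_2\partial_sf_r)+\langle\alpha,u\circ S\rangle+O(\eta+\Omega),$$
where $\alpha$ is bounded and determined by the pilot.

Multiply by $g_r(t)\chi(s)$, where $\chi(s)=1-s/\sigma$, and integrate by parts over $I\times[0,\sigma]$. The function $g_r$ vanishes at the ends of $I$, and $\chi b_2$ vanishes at $s=0$ and $s=\sigma$. Hence
$$\begin{aligned}\int g_rf_1(t,0)\,dt={}&\frac1\sigma\iint g_rf_1+\iint\Big\{\partial_t\Big(\frac{g_r\chi}{b_1}\Big)-\partial_s\Big(\frac{g_r\chi b_2}{b_1}\Big)\Big\}f_r\\&-\iint g_r\chi\langle\alpha,u\circ S\rangle+O\big(\ell\sigma(\eta+\Omega)\big).\end{aligned}$$
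The three integrals on the right have the form $\iint\langle\mathsf m,u\circ S\rangle$, with $|\mathsf m|\le C/\sigma$. Take $\zeta=0$, and let $\nu$ be the image of $\mathsf m\,dt\,ds$ under $S$. Its mass is at most $C\ell$.

Because $S$ is bounded in $C^2$ and $|\partial_tS\times\partial_sS|$ is bounded below, its domain splits into boundedly many rectangles on which it is uniformly bi-Lipschitz. Thus $|\nu|(\mathbb B(y,2b))\le Cb^2/\sigma$, and (4.7) gives the bound on $V_b$.

*Case III.* Only the $C^1$ bound on the pilot will be used, together with general position. Put $\mathbf t(t)=\hat v_1(\hat x(t))$. By a Lipschitz partition of unity with boundedly many terms, we may assume that $\langle\mathbf t(t),\mathbf t(t_*)\rangle\ge1/2$ on an interval supporting $g$, for some $t_*$ in that interval. Choose an orthonormal basis $\mathbf n_1,\mathbf n_2$ of $\mathbf t(t_*)^\perp$, and put
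$$S(t,z)=\hat x(t)+z_1\mathbf n_1+z_2\mathbf n_2,\qquad |z|\le\sigma .$$
For small $c_1$, this is a uniformly bi-Lipschitz map into $G_0$, bounded in $C^2$. Write
$$u_1\circ S=w_0\mathbf t+w_1\mathbf n_1+w_2\mathbf n_2,\qquad \hat v_r(\hat x(t))=\tau_{r0}\mathbf t+\tau_{r1}\mathbf n_1+\tau_{r2}\mathbf n_2 .$$
Put $w=(w_1,w_2)$, $\tau_r=(\tau_{r1},\tau_{r2})$ and $\tau_r^\perp=(-\tau_{r2},\tau_{r1})$. By general position, the pairwise determinants of $\tau_2,\tau_3,\tau_4$ are bounded away from zero.

Express (4.9) in the coordinates $(t,z)$, and freeze the coefficients of the derivatives at $z=0$. There $\partial_{\hat v_1}=\partial_t$. The only frozen term containing derivatives in $z$ is therefore
$$\big\langle\omega_r(\hat x(t)),\,(\tau_r\cdot\nabla_z)(u_1\circ S)\big\rangle=\det(\mathbf t,\mathbf n_1,\mathbf n_2)\,\big\langle\tau_r^\perp,(\nabla_zw)\tau_r\big\rangle .$$
The terms created by freezing are first derivatives of $u\circ S$, multiplied by coefficients that are bounded in $C^1$ and vanish at $z=0$.

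Consider the three linear forms $X\mapsto\langle\tau_r^\perp,X\tau_r\rangle$, $r=2,3,4$, on $2\times2$ matrices. A matrix in their common kernel has three pairwise independent eigenvectors, so it is scalar. The forms are thus a basis of the space of linear forms vanishing at the identity.

Identify $z$ and $w$ with complex numbers. The real and imaginary parts of
$$\bar\partial w=\tfrac12(\partial_{z_1}w_1-\partial_{z_2}w_2)+\tfrac{\mathrm i}2(\partial_{z_1}w_2+\partial_{z_2}w_1)$$
are linear forms in $\nabla_zw$ that vanish at the identity. They are therefore combinations of our three forms. The coefficients are smooth functions of $(\tau_2,\tau_3,\tau_4)$ on a compact set, so they are bounded in $C^1$ as functions of $t$.

Taking this combination of the three equations (4.9), and writing $u$ for $u\circ S$, we obtain
$$\bar\partial w=A_0\,\partial_tu+A_1\,\partial_{z_1}u+A_2\,\partial_{z_2}u+A_3u+f+O\big(\eta+|u|^2+|u||\nabla u|\big). \tag{4.10}$$
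The complex row vectors $A_i$ and the function $f$ are bounded and determined by the pilot. Moreover $A_0,A_1,A_2$ are bounded in $C^1$, and $A_1=A_2=0$ at $z=0$.

Let $\chi(z)$ be a smooth cutoff equal to one for $|z|\le\sigma/2$ and zero for $|z|\ge\sigma$, with $|\nabla\chi|\le C/\sigma$. The Cauchy–Pompeiu formula for $\chi w$ reads
$$w(t,0)=-\frac1\pi\int\frac{\bar\partial\chi}{z}\,w\,dz_1dz_2-\frac1\pi\int\frac{\chi}{z}\,\bar\partial w\,dz_1dz_2 . \tag{4.11}$$
Since $g\perp\mathbf t$, we have $\langle g,u_1(\hat x)\rangle=\operatorname{Re}\{\tilde g\,w(t,0)\}$ with $\tilde g=\langle g,\mathbf n_1\rangle-\mathrm i\langle g,\mathbf n_2\rangle$. Multiply (4.11) by $\tilde g$, integrate in $t$, insert (4.10) and take real parts. The term containing $f$ defines $\zeta$.

Integrate the three derivative terms by parts. The term with $\partial_t$ leaves the coefficient $(\chi/z)\,\partial_t(\tilde gA_0)=O(1/(\ell|z|))$. For $i=1,2$, the function $\chi A_i/z$ is bounded and its $z$-gradient is $O(1/|z|)$, so no boundary term arises at $z=0$. All terms linear in $u$ thus combine into $\iint\langle\mathsf m,u\rangle$, where
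$$|\mathsf m(t,z)|\le C\Big(\frac1{\sigma^2}+\frac1{\ell|z|}\Big)1\{t\in I,\ |z|\le\sigma\}. \tag{4.12}$$
Let $\nu$ be the image of $\mathsf m\,dt\,dz$ under $S$. Its mass is $O(\ell+\sigma)=O(\ell)$.

On $I\times\{|z|\le\sigma\}$, the function $1/|z|$ has $L_1$ norm $O(\ell\sigma)$ and $L_{3/2}$ norm $O(\ell^{2/3}\sigma^{1/3})=O(\ell)$. By Hölder's inequality, the remainder in (4.10) contributes at most
$$C\ell\sigma\big(\eta+\|u\|_\infty^2\big)+C\ell\,\|u\|_6\|\nabla u\|_6\le C\ell(\eta\sigma+\Omega).$$
This proves (4.8).

It remains to bound $V_b$. The first term of (4.12) has squared $L_2$ norm $O(\ell/\sigma^2)$. The second, restricted to $|z|>b$, has squared $L_2$ norm $O(\ell^{-1}\log(2+\sigma/b))$. Restricted to $|z|\le b$, it has total mass $O(b)$ and gives each ball of radius $2b$ mass $O(b^2/\ell)$. That part contributes $O(1/\ell)$ by the first bound in (4.7). Adding the three parts completes the proof. ∎

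Each coordinate $\gamma$ of the vector $\gamma_I$ in (2.1) has the form treated in Lemma 4, because $U^{-1}$ and its derivative are bounded on $E$. Given the resulting $\zeta$ and $\nu$, put $d\mu=\mathcal A(\hat\theta)^Td\nu$ and
$$\hat\gamma=\zeta+\frac1{n'}\sum_{n'<i\le2n'}\big\langle(K_b*\mu)(X_i),Z_i\big\rangle-\int\big\langle\mathcal D(\hat\theta),d\mu\big\rangle . \tag{4.13}$$

**Lemma 5 (one coefficient).** *Suppose $b<c_0/2$ and $nb^3\ge\log n$. Let $V$ be the bound for $V_b(\nu)$ in Lemma 4. On $E$,*
$$|\hat\gamma_I-\gamma_I|\le|W_I|+C\ell\,(b^\beta+\eta\sigma+\Omega),$$
*where the term $\eta\sigma$ is absent in Case I. For any $N\le n$ intervals of length $\ell$, with common $b$ and $\sigma$,*
$$\Big\|\max_I|W_I|\Big\|_{(q)}\le C\sqrt{\log(2N)}\,\sqrt{V/n}.$$

*Proof.* Condition on the first $n'$ observations, and let the coordinates of $W_I$ be the centered sample means in (4.13). The expectation of such a sample mean is
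$$\int\langle K_b*D,d\mu\rangle=\int\langle D,d\mu\rangle+O(\ell b^\beta).$$
The first assertion follows from (4.2) and (4.8).

Put $\mathsf k=K_b*\mu$. Then $|\mathsf k(y)|\le Cb^{-3}|\nu|(\mathbb B(y,b))$, so $\|\mathsf k\|_2^2\le CV$. Since $\mathbb B(y,b)\subset\mathbb B(y',2b)$ whenever $|y-y'|\le b$, we also have $\|\mathsf k\|_\infty^2\le Cb^{-3}V$. By (A1), the $j$-th absolute moment of a summand is at most $j!\,C^j\|\mathsf k\|_\infty^{j-2}\|\mathsf k\|_2^2$ for $j\ge2$. Bernstein's inequality gives
$$\mathbb P\Big(|W_I|>C\sqrt{V/n}\,\big(\sqrt s+s/\sqrt{nb^3}\big)\Big)\le Ce^{-s},\qquad s>0 .$$
Take a union bound and integrate the tail. ∎

### 4.3 Proofs of Theorems

We prove Theorems 1 and 2 together.

#### 4.3.1 Upper bounds

Let $\rho$ denote $\rho_n$, or $\rho_n^*$ for the supremum loss. In every case
$$h^{2\beta-1}\le h^{\beta+1}\le C\rho .$$
Here we use $\beta\ge2$ and $(\beta+1)/(2\beta+3)>\beta/(2\beta+1)$. Hence $\|\Omega\|_{(q)}\le C\rho$ by (4.5).

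Let $\Gamma_{j,t}$ equal one to the left of $I_j(t)$, zero to its right, and be linear on $I_j(t)$. Then $\Gamma_{j+1,t}-\Gamma_{j,t}=\epsilon_j(t)\Lambda_{I_j(t)}$. Since $\Gamma_{0,t}=\Gamma_{0,0}$ and $\epsilon_j(0)=-1$,
$$\Gamma_{J,t}-\Gamma_{J,0}=\sum_{j<J}\big(\epsilon_j(t)\Lambda_{I_j(t)}+\Lambda_{I_j(0)}\big).$$
This function equals $1_{[0,t]}$ outside $I_J(t)\cup I_J(0)$. Projection onto $\overline G$ does not increase the error, so (4.4) gives, on $E$,
$$|\hat X(t)-x(t)|\le C\Omega+C\int_{I_J(t)\cup I_J(0)}|u(\hat x)|\,ds+C\sum_{j<J}\ \sum_{I\in\{I_j(t),I_j(0)\}}|\hat\gamma_I-\gamma_I| . \tag{4.14}$$

For an interval of length $\ell$, take $\sigma=c_1\min(\ell,\rho/\eta)$, with $\rho/0=\infty$. Then $\ell\eta\sigma\le C\rho\ell$. The remaining parameters are chosen as follows.

*Case I.* Take $\ell_J\asymp\rho$ and $b=n^{-1/(2\beta+2)}$. Then
$$\ell b^\beta=\rho\ell,\qquad V/n\le C\rho^2\ell .$$

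*Case II.* Take $\ell_J\asymp\rho$ and $b=\rho^{1/\beta}\ell^{-1/(2\beta)}$. We have $n\rho^{2+1/\beta}\ge1$ and $n\rho^{3+1/\beta}\ge\eta$. Therefore
$$\ell b^\beta=\rho\,\ell^{1/2},\qquad \frac Vn\le\frac{C\,\ell^{1/(2\beta)}(1+\eta/\rho)}{n\rho^{1/\beta}}\le C\rho^2\ell^{1/(2\beta)} .$$

*Case III.* Take $\ell_J\asymp h$ and $b=h^2/\ell$. Since $n\rho^4\ge\eta^2$,
$$\ell b^\beta=h^{\beta+1}(h/\ell)^{\beta-1},\qquad \frac Vn\le\frac{C\log(2+\ell/h)}{n\ell}+\frac{C\ell\eta^2}{n\rho^2}\le\frac C{nh}\Big(\frac h\ell\Big)^{1/2}+C\rho^2\ell .$$

In all cases $b\to0$ and $b\ge n^{-2/7}/C$, uniformly over $j<J$, so Lemma 5 applies. The displayed bounds form geometric series in $j$.

For fixed $t$, apply Lemma 5 with $N=2$ at each level. The last sum in (4.14) has $(q)$-norm $O(\rho)$; in Case III we use $(nh)^{-1/2}\le h^{\beta+1}$. The integral in (4.14) is $O(\ell_J)=O(\rho)$ in Cases I and II. In Case III its $(q)$-norm is $O(h^{\beta+1})$ by (4.5).

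Off $E$, the error is at most the diameter of $G$, which adds $O(1/n)$. Thus
$$\sup_{t\le T}\big(\mathbb E|\hat X(t)-x(t)|^q\big)^{1/q}\le C\rho_n .$$
This proves the upper bound in Theorem 1. Taking $q\ge p$ and using Jensen's inequality proves the upper bound in Theorem 2 for $p<\infty$.

For $p=\infty$, apply Lemma 5 to all $2^j$ intervals of level $j$. This costs a factor $C\sqrt{j+1}$, which is absorbed by any positive power of $\ell_j$. The only term without such a power occurs in Case III. It contributes at most
$$C\sqrt{\frac{\log n}{nh_1}}\ \sum_{j<J}(h_1/\ell_j)^{1/4}\le Ch_1^{\beta+1}.$$
In that case (4.3) bounds the integral in (4.14) by $Ch_1^{\beta+1}$ uniformly in $t$. The upper bound $C\rho_n^*$ follows.

#### 4.3.2 Lower bounds

By (A1), the Kullback–Leibler divergence between the laws of the sample under $\theta$ and $\theta'$, with the same $\Sigma$, is at most $Cn\|\theta-\theta'\|_2^2$. Here the norm is over $G$.

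Compare $\theta^*$ with the shear (2.2). By Lemma 1, the divergence is at most $1/2$ for small $c$. The two fibers are at distance at least a constant multiple of $\delta$, both at $t_0$ and in every $L_p$ norm. By Pinsker's inequality, under one of the two fields any estimator errs by half this distance with probability at least $1/4$. This proves the lower bounds in Cases I and II.

In Case III, the same argument gives the term $(\eta^2/n)^{1/4}$ when $\eta\ge n^{-1/2}$. For smaller $\eta$, that term is at most $n^{-1/2}\le h_0^{\beta+1}$ and can be ignored. Comparing $\theta^*$ with $\theta^{(0)}$ for $h=h_0$ gives the term $h_0^{\beta+1}$, again at $t_0$ and in every $L_p$ norm.

For the supremum norm, use $\theta^{(1)},\dots,\theta^{(m)}$ with $h=h_1$. Their pairwise divergences are at most $Cc^2\log n$, while $\log m\asymp\log n$. By Fano's lemma, every rule for identifying the index has maximal error probability at least
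$$1-\frac{Cc^2\log n+\log2}{\log(m-1)}\ge\frac12$$
when $c$ is small. Lemma 1 separates the fibers by a constant multiple of $h_1^{\beta+1}$, so the risk is at least of that order. This completes the proofs of Theorems 1 and 2. ∎

## 5 Future research

The estimator uses $H$, $\eta$ and $\beta$. Since the extent of sheet structure in the brain is uncertain, it would be useful to know the cost of adapting to these quantities, and whether honest confidence tubes can share in the gain. A second question concerns fibers that lie in sheets along only part of their length. A third is the behavior of the rates when the general position constant $c_0$ tends to zero with $n$.

## BIBLIOGRAPHY

[1] Banerjee, C. (2020). *Minimax Lower Bounds in High Order Tensor Models with Applications to Neuroimaging.* Ph.D. dissertation, Michigan State University.

[2] Banerjee, C., Sakhanenko, L., Zhu, D. C. (2023). Global rate optimality of integral curve estimators in high order tensor models. *Theory Probab. Appl.* 68, 250–266.

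[3] Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

[4] Blaschke, W., Bol, G. (1938). *Geometrie der Gewebe.* Springer.

[5] Carmichael, O., Sakhanenko, L. (2015). Estimation of integral curves from high angular resolution diffusion imaging (HARDI) data. *Linear Algebra Appl.* 473, 377–403.

[6] Catani, M., Bodi, I., Dell'Acqua, F. (2012). Comment on "The geometric structure of the brain fiber pathways". *Science* 337, 1605.

[7] Chang, X., Hu, Q., Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

[8] Chen, X., Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

[9] Koltchinskii, V., Sakhanenko, L., Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* 35, 1576–1607.

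[10] Oh, S., Sakhanenko, L. (2026). Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

[11] Sakhanenko, L. (2010). Lower bounds for accuracy of estimation in diffusion tensor imaging. *Theory Probab. Appl.* 54, 168–177.

[12] Sakhanenko, L. (2011). Global rate optimality in a model for diffusion tensor imaging. *Theory Probab. Appl.* 55, 77–90.

[13] Sakhanenko, L. (2015). Rate acceleration for estimators of integral curves from diffusion tensor imaging (DTI) data. *Statist. Probab. Lett.* 107, 286–295.

[14] Sidiropoulos, N. D., Bro, R. (2000). On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* 14, 229–239.

[15] Stegeman, A., Comon, P. (2010). Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra Appl.* 433, 1276–1300.

[16] Tax, C. M. W., et al. (2016). Sheet Probability Index (SPI): characterizing the geometrical organization of the white matter with diffusion MRI. *NeuroImage* 142, 260–279.

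[17] Tax, C. M. W., et al. (2017). Quantifying the brain's sheet structure with normalized convolution. *Med. Image Anal.* 39, 162–177.

[18] Wedeen, V. J., et al. (2012). The geometric structure of the brain fiber pathways. *Science* 335, 1628–1634.
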